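\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\newcommand{\calA}{{\mathcal A}}
\newcommand{\calC}{{\mathcal C}}
\newcommand{\calG}{{\mathcal G}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbP}{{\mathbb P}}
\newcommand{\rmd}{{\mathrm d}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Control Selection by the Upwind Scheme for One-Dimensional Hamilton--Jacobi--Bellman Equations with Nonunique Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We determine which feedback control the upwind finite-difference scheme computes when the pointwise minimizer in the Hamilton--Jacobi--Bellman equation is not unique.
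  We treat one-dimensional periodic problems with $\calC^2$ coefficients and terminal cost, control-affine dynamics, and a convex control cost that may have affine pieces.
  These pieces satisfy a structural condition, which holds for all constant coefficients and for driftless sparse control with variable coefficients.
  The mesh ratio tends to a positive limit satisfying a strict CFL condition.
  On open regions of nonuniqueness, the discrete choice can be decided by exponentially small quantities.
  We prove that a renormalized switching function nevertheless converges uniformly, and we characterize its limit by a competition between two large-deviation actions.
  It follows that, for all but countably many linear tilts of the terminal cost, the discrete controls converge almost everywhere along the whole mesh sequence.
  The limit can depend on the mesh ratio, and we compute it explicitly for constant coefficients and locally convex terminal costs.
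  Finally, for a sparse-control test problem from the literature, we show that a control discrepancy observed to decay has a positive limit in exact arithmetic.
\end{abstract}

\section{Introduction}

A numerical method for a Hamilton--Jacobi--Bellman (HJB) equation returns an approximate value function and, at each grid point, a control attaining a discrete minimum.
For monotone methods, convergence of the value function is classical~\cite{CL,BS}.
The upwind scheme is the simplest such method, and it is the dynamic programming equation of a controlled random walk~\cite{KD}.
This paper concerns the controls that it computes.

Convergence of controls is usually deduced from convergence of numerical gradients, and this deduction needs a unique pointwise minimizer.
Uniqueness fails in bang-bang, minimum-fuel, and sparse control~\cite{NQN}, and it can fail on an open set of states and times.
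On such a set, an arbitrarily small gradient error changes the computed control by an amount of order one.
Two questions arise: whether the computed controls converge at all, and which optimal feedback they select.
We answer both for a class of control-affine problems on a one-dimensional periodic domain.

Our first contribution is convergence without uniqueness.
Dupuis and Szpiro~\cite{DS} proved feedback convergence for quadratic control costs in regions where the feedback is smooth.
Soga~\cite{Soga20} proved gradient convergence for Lax--Friedrichs approximations of convex superlinear Hamiltonians, and semiconcavity yields integral error estimates for several schemes~\cite{LT,BC}.
The closest work is that of Inoue, Hamamuki, Ito, Kashiwabara, Saito, and Yoshida~\cite{Inoue}.
For the one-dimensional upwind scheme, they proved discrete semiconcavity and, assuming a unique minimizer, almost-everywhere convergence of the controls along a subsequence.
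They examined the nonunique case in a numerical experiment.
We allow the convex control cost to have affine pieces, subject to a structural condition (Assumption~\ref{ass:faces}), and we let the mesh ratio converge to a positive limit under a strict CFL condition.
We add a term $\theta x$ to the terminal cost and define the \emph{index} of a grid point as the value of $\theta$ at which its discrete switching function vanishes.
We prove that the index converges uniformly, although the switching function itself can be exponentially small.
For all but countably many $\theta$, every selection of discrete minimizers then converges almost everywhere along the whole sequence.

Our second contribution is the identification of the limit.
Selection by small noise is known for ordinary differential equations~\cite{BB}, and selection by finite differences is known for periodic viscosity solutions~\cite{Soga17}.
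In those problems the solution is nonunique, whereas here the value function is unique and only the control is undetermined.
We are not aware of an earlier selection theorem for the controls of an HJB scheme in this situation.
We characterize the super- and sublevel sets of the limit index by comparing the large-deviation actions of two random walks.
When the coefficients are constant and the terminal cost is locally convex, the switching curves are straight lines.
If the optimal velocities have one sign, the velocity of these lines is their average weighted by the reciprocal of the numerical viscosity.
In particular, the limiting feedback can depend on the mesh ratio.
We also solve the sparse-control experiment of~\cite{Inoue} exactly.
Its control discrepancy has a positive limit in exact arithmetic, while a small tie tolerance produces the order $1/4$ up to a logarithmic factor.

Several ideas are borrowed from other subjects.
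Encoding a binary decision by a critical price is the idea of the Whittle index~\cite{Whittle}.
We use half-relaxed limits as in~\cite{BS} and standard large-deviation arguments~\cite{DZ}.
Our stable sets are named after the stable bridges of differential games~\cite{KS}.
Related pictures are fronts driven by exponentially small tails~\cite{ES} and growth with two competing types~\cite{HP}.

Section~\ref{sec:setting} describes the problem and the scheme.
Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves them.
Section~\ref{sec:examples} treats examples, and Section~\ref{sec:conclusion} lists what remains open.
The appendices contain the quoted results and two estimates for random walks.

\textbf{Notation.}
We set $\Omega\coloneqq\bbR/(2\mathbb Z)$ and $Q\coloneqq\Omega\times[0,T]$, and we identify functions, sets, and curves with their lifts to $\bbR$.
Points of $Q$ are written $z=(x,t)$, and topological notions are relative to $Q$.
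We put $r^+\coloneqq\max\{r,0\}$ and $r^-\coloneqq\min\{r,0\}$.
The letters $c$ and $C$ denote positive constants independent of the mesh.
A statement containing $\pm$ stands for two statements; when their proofs are symmetric, we give one.

\section{Problem Formulation and Numerical Scheme}\label{sec:setting}

\subsection{HJB Equation}

The dynamics and the running cost are
\begin{align}
  f(x,a)=b(x)+\beta(x)a,\qquad g(x,a)=q(x)+\rho(x)G(a),\qquad a\in E.
\end{align}
The choice $G(a)=a^2$ gives \cite[Example~1]{Inoue}.

\begin{assumption}[Data]\label{ass:data}
  The set $E\subset\bbR$ is a compact interval, and $G:E\to\bbR$ is continuous and convex.
  The functions $b,\beta,q,\rho,v_T$ belong to $\calC^2(\Omega)$, and $\beta,\rho>0$.
\end{assumption}

For a measurable control $a:[t,T]\to E$, let $X:[t,T]\to\bbR$ solve $\dot X=f(X,a)$ with $X(t)=x$.
For a \emph{tilt} $\theta\in\bbR$, define
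\begin{align}\label{eq:value}
  v^\theta(x,t)\coloneqq\inf_{a}\left\{\int_t^Tg(X,a)\,\rmd s+v_T(X(T))+\theta X(T)\right\}.
\end{align}
This function is a viscosity solution of
\begin{align}\label{eq:HJB}
  -\partial_tv^\theta=H(x,\partial_xv^\theta),\qquad H(x,p)\coloneqq\min_{a\in E}\{f(x,a)p+g(x,a)\}.
\end{align}
The function $v^\theta-\theta x$ is periodic, and it is the value function for the running cost $g+\theta f$ and the terminal cost $v_T$.
Thus every tilted problem is a periodic problem of the type studied in~\cite{Inoue}.

A \emph{face} is a maximal interval $I=[a_-,a_+]$, with $a_-<a_+$, on which $G$ is affine.
There are at most countably many faces.
If $G$ has slope $-\omega$ on $I$, we set
\begin{align}
  \kappa(x)\coloneqq\frac{\omega\rho(x)}{\beta(x)},\qquad
  \xi_\pm(x)\coloneqq f(x,a_\pm),\qquad
  G_I(a)\coloneqq G(a)-G(a_-)+\omega(a-a_-).
\end{align}
The function $G_I$ is nonnegative and vanishes exactly on $I$.
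The minimizer in \eqref{eq:HJB} is nonunique precisely when $p=\kappa(x)$ for some face, and that face is then the set of minimizers.

\begin{definition}\label{def:faces}
  A face is \emph{nonresonant} if the derivative of $x\mapsto H(x,\kappa(x))$ is nonzero almost everywhere.
  It is \emph{regular} if the following hold.
  \begin{enumerate}
    \item[(R1)] The function $H(x,\kappa(x))$ is a constant $H_I$.
    \item[(R2)] Each of $\xi_-$ and $\xi_+$ either has no zero or vanishes identically.
    \item[(R3)] Either $\kappa$ is constant, or there is $\eta_0>0$ such that $H(x,\cdot)$ is monotone on $[\kappa(x)-\eta_0,\kappa(x)+\eta_0]$, in the same direction for all $x$.
  \end{enumerate}
\end{definition}

We will see that a nonresonant face causes nonuniqueness only on a null set.
A regular face can cause it on an open set.
For a regular face, we have
\begin{align}\label{eq:reduced}
  f(x,a)p+g(x,a)=H_I+\rho(x)G_I(a)-f(x,a)\,(\kappa(x)-p).
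\end{align}

\begin{assumption}[Faces]\label{ass:faces}
  Every face is regular or nonresonant.
\end{assumption}

\begin{example}
  Assumption~\ref{ass:faces} holds in each of the following cases.
  \begin{enumerate}
    \item The coefficients $b,\beta,q,\rho$ are constant, and $G$ is arbitrary.
    \item Sparse control: $E=[-1,1]$, $f=\beta(x)a$, and $g=\rho(x)|a|$.
    \item Bang-bang control: $g=0$, and the two extreme velocities have no zeros.
    \item The coefficients are real analytic, $f$ has no zero on $\Omega\times E$, and $G$ is arbitrary.
  \end{enumerate}
  In (i)--(iii), every face is regular.
  In (iv), conditions (R2) and (R3) always hold, and a face violating (R1) is nonresonant by analyticity.
\end{example}

\subsection{Upwind Finite-Difference Scheme}

Let $\Delta x=2/N_x$, $\Delta t=T/N_t$, $x_i=-1+i\Delta x$, and $t_j=j\Delta t$.
We call $(x_i,t_j)$ a \emph{node}, and we write $D^\pm V_{i,j}\coloneqq\pm(V_{i\pm1,j}-V_{i,j})/\Delta x$.
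The scheme is
\begin{align}
  V^\theta_{i,j-1} & =V^\theta_{i,j}+\Delta t\,\widehat H(x_i,D^-V^\theta_{i,j},D^+V^\theta_{i,j}),\qquad V^\theta_{i,N_t}=v_T(x_i)+\theta x_i,\label{eq:scheme} \\
  \widehat H(x,p^-,p^+) & \coloneqq\min_{a\in E}\{f^+(x,a)p^++f^-(x,a)p^-+g(x,a)\}.\label{eq:numH}
\end{align}
A \emph{discrete minimizer} at a node is a control attaining this minimum there.
Subtracting $\theta x_i$ turns \eqref{eq:scheme} into the periodic scheme for the running cost $g+\theta f$, with the same minimizers.
We consider a sequence of meshes indexed by $k$, and we often suppress this index.

\begin{assumption}[Meshes]\label{ass:mesh}
  We have $\Delta x_k\to0$ and $\alpha_k\coloneqq\Delta t_k/\Delta x_k\to\alpha>0$, where
  \begin{align}
    \alpha F<1,\qquad F\coloneqq\max_{\Omega\times E}f^++\max_{\Omega\times E}|f^-|.
  \end{align}
\end{assumption}

Fix a regular face.
Put $\kappa_i\coloneqq\kappa(x_i)$, except that $\kappa_i\coloneqq\kappa(x_{i+1})$ when (R3) holds with $H$ nonincreasing.
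The \emph{discrete switching function} is the periodic grid function
\begin{align}
  U^\theta_{i,j}\coloneqq\kappa_i-D^+V^\theta_{i,j}.
\end{align}
Section~\ref{sec:switch} shows that, for large $k$, the map $\theta\mapsto U^\theta_{i,j}$ is strictly decreasing and has a zero.
We call this zero the \emph{discrete index} and denote it by $\Theta_k(x_i,t_j)$.
Hence $U^\theta$ has the sign of $\Theta_k-\theta$.

\section{Convergence Results}\label{sec:results}

We first define the objects that describe the limit for a fixed regular face.
An optimal trajectory $X$ for \eqref{eq:value} is called \emph{positive}, \emph{neutral}, or \emph{negative} according to the sign of
\begin{align}\label{eq:sign}
  \kappa(X(T))-v_T'(X(T))-\theta.
\end{align}
This includes the one-point trajectories starting at time $T$.
Let $M_+^\theta$ be the set of $z\in Q$ from which every optimal trajectory is positive.
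Let $K_+^\theta$ be the set of $z\in Q$ from which some optimal trajectory is positive or neutral and has control $a\ge a_+$ almost everywhere.
Define $M_-^\theta$ and $K_-^\theta$ in the same way, with ``negative'' and $a\le a_-$.

Under the constant control $a_\pm$, the upwind random walk makes a step $l\Delta x$, $l\in\{-1,0,1\}$, with the limiting probabilities
\begin{align}
  \mu_\pm(x,1)\coloneqq\alpha f^+(x,a_\pm),\quad
  \mu_\pm(x,-1)\coloneqq-\alpha f^-(x,a_\pm),\quad
  \mu_\pm(x,0)\coloneqq1-\alpha|\xi_\pm(x)|.
\end{align}
Its large-deviation Lagrangian is
\begin{align}\label{eq:L}
  L_\pm(x,w)\coloneqq\sup_{\zeta\in\bbR}\Bigl\{\alpha w\zeta-\log\sum_l\mu_\pm(x,l)e^{\zeta l}\Bigr\}.
\end{align}
It is nonnegative, is convex in $w$, and vanishes only at $w=\xi_\pm(x)$.
If $\xi=\xi_\pm(x)\ne0$, $w\xi\ge0$, and $\alpha|w|\le1$, then
\begin{align}\label{eq:KL}
  L_\pm(x,w)=\alpha|w|\log\frac{|w|}{|\xi|}+(1-\alpha|w|)\log\frac{1-\alpha|w|}{1-\alpha|\xi|}.
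\end{align}
In all other cases except $w=\xi=0$, it is infinite.

A \emph{path} is a $(1/\alpha)$-Lipschitz map $\gamma$ from a compact subinterval of $[0,T]$, possibly a point, to $\Omega$.
We identify it with its graph in $Q$, traversed forward in time.
Its two \emph{actions} are $\calA_\pm(\gamma)\coloneqq\int L_\pm(\gamma,\dot\gamma)\,\rmd t$.
For a closed set $R\subset Q$, define
\begin{align}
  d_\pm^{\theta,R}(z)\coloneqq\inf\{\calA_\pm(\gamma):\gamma\text{ is a path in }R\text{ from }z\text{ to }K_\pm^\theta\},\qquad\inf\emptyset=\infty.
\end{align}

\begin{definition}\label{def:stable}
  A closed set $R\subset Q$ is \emph{$(\pm,\theta)$-stable} if the following hold.
  \begin{enumerate}
    \item[(S1)] The set $R$ does not meet $M_\mp^\theta$, and $d_\pm^{\theta,R}$ is finite on $R$.
    \item[(S2)] Every path $\gamma$ from a point of $R$ to a point of $M_\mp^\theta$ contains a point at which $d_\pm^{\theta,R}\le\calA_\mp(\gamma)$.
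  \end{enumerate}
\end{definition}

In words, each rare fluctuation that favors the opposite control must meet a fluctuation within $R$ that favors the control of $R$ and has no larger action.
The definition involves the meshes only through $\alpha$.

\begin{theorem}[Selection principle]\label{thm:index}
  Let Assumptions~\ref{ass:data} and \ref{ass:mesh} hold, and fix a regular face.
  \begin{enumerate}
    \item There is a continuous function $\Theta:Q\to\bbR$ such that $\max_{i,j}|(\Theta_k-\Theta)(x_i,t_j)|\to0$.
    \item For every $\theta$, the set $\{\Theta\ge\theta\}$ is the largest $(+,\theta)$-stable set, and $\{\Theta\le\theta\}$ is the largest $(-,\theta)$-stable set.
    \item For every $\theta$, the set $Q\setminus(K_+^\theta\cup K_-^\theta)$ is open, and $\partial_xv^\theta=\kappa$ on it.
          For each of its compact subsets, there is $c>0$ such that $|U^\theta|\le e^{-c/\Delta t}$ at the nodes of that subset for large $k$.
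  \end{enumerate}
\end{theorem}

We call $\Theta$ the \emph{index} of the face.
By (iii), no expansion of the numerical slopes in powers of the mesh size can determine the selected control in that open set.
The index determines it as follows.

\begin{theorem}[Convergence of the controls]\label{thm:control}
  Let Assumptions~\ref{ass:data} and \ref{ass:mesh} hold.
  Suppose that $v^\theta(\cdot,t)$ is differentiable at $x$, and let $\Sigma$ be the set of minimizers in \eqref{eq:HJB} at $p=\partial_xv^\theta(x,t)$.
  Let $A_k^*$ be arbitrary discrete minimizers for the tilt $\theta$ at arbitrary nodes $z_k\to z=(x,t)$.
  \begin{enumerate}
    \item If $\Sigma=\{a^*\}$, then $A_k^*\to a^*$.
    \item If $\Sigma$ is a regular face $[a_-,a_+]$ with index $\Theta$, then
          \begin{align}
            A_k^*\to a_+\quad\text{if }\Theta(z)>\theta,\qquad A_k^*\to a_-\quad\text{if }\Theta(z)<\theta.
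          \end{align}
  \end{enumerate}
  Suppose in addition that Assumption~\ref{ass:faces} holds.
  If $\{\Theta=\theta\}$ is a null set for every regular face, then these cases cover almost every $z\in Q$.
  This is so for all but countably many $\theta$.
\end{theorem}

Part (i) is a direct consequence of the semiconcavity estimate of~\cite{Inoue}; the new content is part (ii) and the final assertion.
Some tilts must be excluded, since for $g=0$, $v_T=0$, and $\theta=0$ every control is a discrete minimizer.

We next compute the index in two situations.
When $\xi_\pm$ are constants, define
\begin{align}\label{eq:speed}
  s_\alpha\coloneqq
  \begin{dcases}
    0, & \xi_-\le0\le\xi_+, \\
    \int_{\xi_-}^{\xi_+}\frac{\xi\,\rmd\xi}{|\xi|(1-\alpha|\xi|)}\bigg/\int_{\xi_-}^{\xi_+}\frac{\rmd\xi}{|\xi|(1-\alpha|\xi|)}, & \xi_-\xi_+>0.
  \end{dcases}
\end{align}
Up to the factor $\Delta x/2$, the quantity $|\xi|(1-\alpha|\xi|)$ is the numerical viscosity at velocity $\xi$.

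\begin{theorem}[Explicit selection]\label{thm:explicit}
  Let Assumptions~\ref{ass:data} and \ref{ass:mesh} hold, and fix a regular face.
  \begin{enumerate}
    \item If $\xi_-\equiv0$, then $\{\Theta\le\theta\}=K_-^\theta$ for every $\theta$.
          If $\xi_+\equiv0$, then $\{\Theta\ge\theta\}=K_+^\theta$ for every $\theta$.
    \item Suppose that $b$ and $\beta$ are constant, and put $\psi\coloneqq\kappa-v_T'$ and $\tau\coloneqq T-t$.
          Then
          \begin{align}\label{eq:two-sided}
            \min_{[x-\tau/\alpha,\ x+s_\alpha\tau]}\psi\ \le\ \Theta(x,t)\ \le\ \max_{[x+s_\alpha\tau,\ x+\tau/\alpha]}\psi.
          \end{align}
          In particular, $\Theta(x,t)=\psi(x+s_\alpha\tau)$ if $\psi$ is nonincreasing on $[x-\tau/\alpha,x+\tau/\alpha]$.
  \end{enumerate}
\end{theorem}

Part (i) applies to sparse control.
It says that the scheme does not postpone a motion that has to be made, even when waiting costs nothing.
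When $\xi_-\xi_+>0$, the velocity $s_\alpha$ in part (ii) equalizes $L_+$ and $L_-$.
The same balance gives Chernoff's threshold for testing between two Bernoulli laws~\cite{Chernoff}.

\section{Proofs of the Convergence Results}\label{sec:proofs}

Section~\ref{sec:comparison} proves a comparison principle for stable sets.
Section~\ref{sec:switch} relates the discrete switching function to the two random walks.
Section~\ref{sec:main-proof} shows that the half-relaxed limits of the index define stable sets and deduces Theorems~\ref{thm:index} and \ref{thm:control}.
Section~\ref{sec:explicit-proof} proves Theorem~\ref{thm:explicit}.
Assumptions~\ref{ass:data} and \ref{ass:mesh} are in force, a regular face is fixed unless stated otherwise, and (A1)--(A5) refer to Appendix~\ref{app:standard}.

\subsection{Comparison of Stable Sets}\label{sec:comparison}

We begin with two lemmas on the continuous problem.

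\begin{lemma}[Signs of optimal trajectories]\label{lem:sign}
  The following hold for every $\theta$.
  \begin{enumerate}
    \item The control of an optimal trajectory satisfies $a\ge a_+$, $a\in I$, or $a\le a_-$ almost everywhere, according as the trajectory is positive, neutral, or negative.
          Along a neutral trajectory, $\kappa(X(s))$ is a supergradient of $v^\theta(\cdot,s)$ at $X(s)$.
    \item The sets $K_\pm^\theta$ are closed, and the sets $M_\pm^\theta$ are open.
    \item If $p$ is a one-sided derivative of $v^\theta(\cdot,t)$ at $x$, then $\kappa(x)-p$ has the sign of some optimal trajectory from $(x,t)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $p(s)$ be the costate in (A2), and set $S(s)\coloneqq\kappa(X(s))-p(s)$, so that $S(T)$ equals \eqref{eq:sign}.
  By \eqref{eq:reduced}, the optimal control minimizes $\rho G_I(a)-\beta aS$ for almost every $s$.
  Comparison with $a_+$ gives $G_I(a)\le C|S|$.
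  Since $f\kappa+g=H_I+\rho G_I$, the costate equation gives
  \begin{align}
    \dot S=\partial_x(f\kappa+g)-S\,\partial_xf=\rho'G_I(a)-S\,\partial_xf.
  \end{align}
  Hence $|\dot S|\le C|S|$, and Gronwall's inequality yields
  \begin{align}\label{eq:gronwall}
    S(s)=r(s)S(T)\qquad\text{with }e^{-CT}\le r(s)\le e^{CT}.
  \end{align}
  The sign of $S$ is therefore constant.
  Assertion (i) follows from the minimum condition and the supergradient property in (A2).

  Assertion (ii) follows from (A1), because \eqref{eq:sign} is continuous in $X(T)$ and weak limits preserve the constraints $a\ge a_+$ and $a\le a_-$.

  For (iii), choose differentiability points $y_n\to x$ with $\partial_xv^\theta(y_n,t)\to p$, which is possible by semiconcavity.
  Optimal trajectories from $(y_n,t)$ satisfy $S_n(t)=\kappa(y_n)-\partial_xv^\theta(y_n,t)$.
  By (A1), a subsequence converges to an optimal trajectory from $(x,t)$.
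  By \eqref{eq:gronwall}, the limits of $S_n(t)$ and $S_n(T)$ have the same sign.
\end{proof}

\begin{lemma}[Strict ordering and paths of zero action]\label{lem:order}
  \leavevmode
  \begin{enumerate}
    \item If $\theta'<\theta$, then $K_+^\theta\subset M_+^{\theta'}$ and $K_-^{\theta'}\subset M_-^\theta$.
    \item A path with $\calA_\pm=0$ that avoids $M_\mp^\theta$ and ends in $K_\pm^\theta$ starts in $K_\pm^\theta$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (i) Let $z\in K_+^\theta$, and let $X$ be a trajectory as in the definition of that set.
  Let $Y$ be optimal from $z$ for the tilt $\theta'$.
  Adding the two inequalities that compare the costs of $X$ and $Y$ gives $(\theta-\theta')(X(T)-Y(T))\le0$.
  Suppose that $Y$ is not positive.
  Its control is then at most $a_+$, so $Y\le X$ by comparison for scalar differential equations, since $\beta>0$.
  Thus $Y(T)=X(T)$.
  The quantity \eqref{eq:sign} for $(Y,\theta')$ then exceeds that for $(X,\theta)$, which is nonnegative.
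  This is a contradiction.

  (ii) Let $\gamma$ be such a path for the upper signs.
  It is a trajectory of the constant control $a_+$, and we may stop it at its first point in $K_+^\theta$.
  Set
  \begin{align}
    u(x,t)\coloneqq v^\theta(x,t)-\int_0^x\kappa(y)\,\rmd y-H_I(T-t).
  \end{align}
  By \eqref{eq:reduced}, $u$ is the value function of a problem with running cost $\rho G_I$ and the same optimal trajectories.
  It is semiconcave in $x$, uniformly in $t$.

  Before its end, $\gamma$ lies in neither $M_-^\theta$ nor $K_+^\theta$.
  Hence each of these points $(\gamma(s),s)$ admits a neutral optimal trajectory $X$.
  By Lemma~\ref{lem:sign}(i), $u$ is constant along $X$ and has the spatial supergradient $0$ along $X$.
  For $s'>s$, it follows that
  \begin{align}
    u(\gamma(s'),s')\le u(X(s'),s')+C|\gamma(s')-X(s')|^2\le u(\gamma(s),s)+C(s'-s)^2.
  \end{align}
  Summing over a fine partition shows that $u$ is nonincreasing along $\gamma$.
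  Since $G_I(a_+)=0$, it is optimal to follow $\gamma$ and then continue optimally.
  Choose the continuation given by the definition of $K_+^\theta$.
  The concatenation has control $a\ge a_+$ and is positive or neutral, as required.
\end{proof}

The next proposition is the central step.
A strict difference of tilts saves a fixed amount of action, and (S2) transfers this saving from one side to the other.

\begin{proposition}[Comparison]\label{prop:comparison}
  If $\theta'<\theta$, then every $(+,\theta)$-stable set $R$ is disjoint from every $(-,\theta')$-stable set $R'$.
\end{proposition}

\begin{proof}
  Write $d\coloneqq d_+^{\theta,R}$ and $d'\coloneqq d_-^{\theta',R'}$.
  By (A5), both functions are lower semicontinuous, and their finite values are attained by paths.
  Condition (S1) and Lemma~\ref{lem:order} give $\{d=0\}\subset K_+^\theta\subset M_+^{\theta'}$.
  The set $M_+^{\theta'}$ is open, and the compact sets $\{d\le\delta\}$ decrease to $\{d=0\}$ as $\delta\downarrow0$.
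  The same reasoning applies to $d'$, so there is $\delta>0$ such that
  \begin{align}\label{eq:gain}
    \{d\le\delta\}\subset M_+^{\theta'},\qquad\{d'\le\delta\}\subset M_-^\theta.
  \end{align}

  Suppose that $Z\coloneqq R\cap R'$ is nonempty.
  The numbers $m\coloneqq\min_Zd$ and $m'\coloneqq\min_Zd'$ are finite by (S1).
  Choose $z\in Z$ with $d(z)=m$.
  Since $R'$ avoids $M_+^{\theta'}$, we have $m>\delta$.
  Take a minimizing path for $d(z)$, and stop it when its remaining action equals $\delta$.
  By \eqref{eq:gain}, we obtain a path in $R$ from $z\in R'$ to $M_+^{\theta'}$ with $\calA_+=m-\delta$.
  By (S2) for $R'$, this path contains a point where $d'\le m-\delta$.
  That point belongs to both $R$ and $R'$, so $m'\le m-\delta$.
  Exchanging the two sets gives $m\le m'-\delta$, a contradiction.
\end{proof}

\subsection{Estimates for the Discrete Switching Function}\label{sec:switch}

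Taking spatial differences in \eqref{eq:scheme} gives $U^\theta_{i,j-1}=\calG_i(U^\theta_{i-1,j},U^\theta_{i,j},U^\theta_{i+1,j})$, where
\begin{align}\label{eq:G}
  \begin{split}
    \calG_i(W_{-1},W_0,W_1)\coloneqq W_0 & -\alpha_k\widehat H(x_{i+1},\kappa_i-W_0,\kappa_{i+1}-W_1) \\
    & +\alpha_k\widehat H(x_i,\kappa_{i-1}-W_{-1},\kappa_i-W_0).
  \end{split}
\end{align}
Set $\chi\coloneqq(1-\alpha F)/2$.

\begin{lemma}[One step of the scheme]\label{lem:step}
  For large $k$, the map $\calG_i$ is nondecreasing, is $2$-Lipschitz in the maximum norm, increases in $W_0$ at rate at least $\chi$, and satisfies $\calG_i(0)=0$.
  Moreover, for every $\varepsilon>0$ there is $\eta>0$ such that the following hold for large $k$ and all $i,j,\theta$.
  \begin{enumerate}
    \item For $W\in[0,\eta]^3$,
          \begin{align}\label{eq:linear}
            (1-\varepsilon)\sum_l\mu_\pm(x_i,l)W_l\le\pm\calG_i(\pm W)\le\sum_l(\mu_\pm(x_i,l)+\varepsilon)W_l.
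          \end{align}
    \item If $\pm U^\theta_{i-1,j}$ and $\pm U^\theta_{i,j}$ lie in $(0,\eta]$, then every discrete minimizer at $(x_i,t_j)$ is within $\varepsilon$ of $a_\pm$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  The function $\widehat H$ is nondecreasing in $p^+$ and nonincreasing in $p^-$, with Lipschitz constants $\max f^+$ and $\max|f^-|$.
  This gives the first three assertions.

  We claim that, for small $|W_{-1}|,|W_0|$ and large $k$, the problem defining $\widehat H(x_i,\kappa_{i-1}-W_{-1},\kappa_i-W_0)$ has the same minimum and minimizers as
  \begin{align}\label{eq:objective}
    a\longmapsto H_I+\rho(x_i)G_I(a)-f^+(x_i,a)W_0-f^-(x_i,a)W_{-1}.
  \end{align}
  For constant $\kappa$, this follows from \eqref{eq:reduced}.
  Suppose instead that (R3) holds with $H$ nondecreasing, and let $|p^\pm-\kappa(x)|<\eta_0$.
  A minimizer of $fp^++g$ has $f\ge0$, because its velocity is a supergradient of $H(x,\cdot)$ at $p^+$.
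  Thus $\widehat H(x,p^-,p^+)\le H(x,p^+)$.
  On the other hand, a control with $f<0$ satisfies
  \begin{align}
    fp^-+g>f\cdot(\kappa(x)+\eta_0)+g\ge H(x,\kappa(x)+\eta_0)\ge H(x,p^+).
  \end{align}
  The minimum and the minimizers therefore do not depend on $p^-$ in this range.
  We may replace $\kappa_{i-1}$ by $\kappa(x_i)$, which proves the claim.
  The nonincreasing case is symmetric.
  In particular, $\calG_i(0)=0$.

  Now let $W_{-1},W_0\in[0,\eta]$.
  The function $f^+W_0+f^-W_{-1}$ is nondecreasing in $a$, and it is strictly increasing if $W_{-1},W_0>0$.
  Hence some minimizer of \eqref{eq:objective} is at least $a_+$, and in the strict case all minimizers are.
  Every minimizer also satisfies $G_I(a)\le C\eta$.
  Minimizers $a\ge a_+$ thus approach $a_+$ uniformly as $\eta\to0$, which proves (ii).
  It also follows that the minimum of \eqref{eq:objective} is
  \begin{align}
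    H_I-f^+(x_i,a_+)W_0-f^-(x_i,a_+)W_{-1}+o(1)(W_{-1}+W_0).
  \end{align}
  Substitution into \eqref{eq:G} gives
  \begin{align}\label{eq:expansion}
    \calG_i(W)=\sum_l\mu_+(x_i,l)W_l+o(1)\sum_lW_l,\qquad W\in[0,\eta]^3,
  \end{align}
  uniformly as $\eta\to0$ and $k\to\infty$.
  This proves the upper bound in \eqref{eq:linear}.
  By (R2), each function $\mu_+(\cdot,l)$ either vanishes identically or has a positive minimum.
  For the lower bound, use monotonicity to replace $W_l$ by $0$ whenever $\mu_+(\cdot,l)\equiv0$, and then apply \eqref{eq:expansion}.
\end{proof}

The terminal values of $U^\theta$ are $\kappa_i-D^+v_T(x_i)-\theta$.
By Lemma~\ref{lem:step} and induction, $U^\theta$ is continuous in $\theta$, and
\begin{align}\label{eq:gap}
  U^{\theta'}_{i,j}-U^\theta_{i,j}\ge(\theta-\theta')\chi^{N_t}\qquad\text{for }\theta'<\theta.
\end{align}
If all terminal values have one sign, that sign is preserved.
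Consequently, $\Theta_k$ is well defined and $|\Theta_k|\le\max|\kappa|+\max|v_T'|$.

Let $\overline\Theta(z)$ and $\underline\Theta(z)$ be the largest and smallest subsequential limits of $\Theta_k(z_k)$ over nodes $z_k\to z$.
These functions are upper and lower semicontinuous, respectively.
Define the closed sets and the functions
\begin{align}
  R_+^\theta\coloneqq\{\overline\Theta\ge\theta\},\qquad R_-^\theta\coloneqq\{\underline\Theta\le\theta\},\qquad d_\pm^\theta\coloneqq d_\pm^{\theta,R_\pm^\theta}.
\end{align}
In the next three lemmas, $k$ runs through any subsequence, $\theta_k\to\theta$, and the $z_k$ are nodes converging to $z$.

\begin{lemma}[Limits of order one]\label{lem:limits}
  The functions $U^{\theta_k}$ are uniformly bounded.
  If $z\in M_\pm^\theta$, then $\liminf\pm U^{\theta_k}(z_k)>0$.
  If $z\notin K_\pm^\theta$, then $\limsup\pm U^{\theta_k}(z_k)\le0$.
\end{lemma}

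\begin{proof}
  By (A4), the numerical slopes are bounded, and their limit points lie between the one-sided derivatives of $v^\theta$ at $z$.
  If $z\in M_+^\theta$, all optimal trajectories from $z$ are positive.
  If $z\notin K_+^\theta$, none is positive, by Lemma~\ref{lem:sign}(i).
  Lemma~\ref{lem:sign}(iii) gives both conclusions.
\end{proof}

\begin{lemma}[Exponential upper bound]\label{lem:upper}
  We have
  \begin{align}
    \limsup_k\Delta t\log\bigl(\pm U^{\theta_k}(z_k)\bigr)^+\le-d_\pm^\theta(z).
  \end{align}
\end{lemma}

\begin{lemma}[Probability of following a path]\label{lem:lower}
  Let $\gamma$ be a path from $z=(x,t)$ that ends at a time $t'>t$, and let $r>0$.
  Run the walk with step probabilities $\mu_\pm$ from $z_k$ until the last grid time not exceeding $t'$.
  Let $\bbP_k$ be the probability that it stays within distance $r$ of $\gamma$ and ends within distance $r$ of the end of $\gamma$.
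  Then $\liminf_k\Delta t\log\bbP_k\ge-\calA_\pm(\gamma)$.
\end{lemma}

Lemmas~\ref{lem:upper} and \ref{lem:lower} are proved in Appendix~\ref{app:walk}.

\subsection{Convergence of the Index and the Feedback Control}\label{sec:main-proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
  We first show that $R_-^\theta$ is $(-,\theta)$-stable.
  The proof that $R_+^\theta$ is $(+,\theta)$-stable is symmetric.

  \emph{Step 1: Condition (S1).}
  Let $z\in R_-^\theta$.
  Choose a subsequence and nodes $z_k\to z$ with $\Theta_k(z_k)\to\underline\Theta(z)$, and set
  \begin{align}
    \theta_k\coloneqq\max\{\theta,\Theta_k(z_k)\}+\Delta t,\qquad U\coloneqq U^{\theta_k}.
  \end{align}
  Then $\theta_k\to\theta$, and \eqref{eq:gap} gives
  \begin{align}\label{eq:negative}
    U(z_k)\le-\Delta t\,\chi^{N_t}<0.
  \end{align}
  Lemma~\ref{lem:limits} shows that $z\notin M_+^\theta$, and Lemma~\ref{lem:upper} shows that $d_-^\theta(z)\le T\log(1/\chi)$.

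  \emph{Step 2: Condition (S2).}
  Keep the notation of Step~1.
  Suppose that a path $\gamma$ from $z$ to $M_+^\theta$ violates (S2).
  Then $\Lambda\coloneqq\calA_+(\gamma)$ is finite and $d_-^\theta>\Lambda$ on $\gamma$.
  The path has positive duration because $z\notin M_+^\theta$.
  By Lemma~\ref{lem:upper} and compactness of $\gamma$, there are $r,\delta>0$ such that, for large $k$,
  \begin{align}\label{eq:tube}
    U\ge-\nu_k,\qquad\nu_k\coloneqq e^{-(\Lambda+\delta)/\Delta t},
  \end{align}
  at every node within distance $2r$ of $\gamma$.

  Choose $\varepsilon\in(0,1)$ with $-T\log(1-\varepsilon)<\delta$, and take $\eta$ from Lemma~\ref{lem:step}.
  By Lemma~\ref{lem:limits}, after decreasing $r$ and $\eta$, we also have $U\ge\eta$ within distance $r$ of the end of $\gamma$ for large $k$.
  Set $W\coloneqq\min\{U^+,\eta\}$, so that $U\ge W-\nu_k$ wherever \eqref{eq:tube} holds.
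  At nodes within distance $r$ of $\gamma$, Lemma~\ref{lem:step} gives
  \begin{align}
    U_{i,j-1}\ge(1-\varepsilon)\sum_l\mu_+(x_i,l)W_{i+l,j}-2\nu_k.
  \end{align}
  The right-hand side is at most $\eta$, so the same inequality holds for $W_{i,j-1}$.
  We iterate it and discard the walks that leave the $r$-neighborhood of $\gamma$, using $W\ge0$.
  This yields
  \begin{align}
    W(z_k)\ge(1-\varepsilon)^{N_t}\eta\,\bbP_k-2N_t\nu_k.
  \end{align}
  By Lemma~\ref{lem:lower} and the choice of $\varepsilon$, the right-hand side is positive for large $k$.
  This contradicts \eqref{eq:negative}.

  \emph{Step 3: Conclusion.}
  If $\overline\Theta(z)=\theta>\theta'=\underline\Theta(z)$, then $z\in R_+^\theta\cap R_-^{\theta'}$, which Proposition~\ref{prop:comparison} forbids.
  Hence $\overline\Theta=\underline\Theta\eqqcolon\Theta$.
  This function is continuous, and compactness of $Q$ gives the uniform convergence in (i).

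  We have shown that $\{\Theta\ge\theta\}$ is $(+,\theta)$-stable.
  By Proposition~\ref{prop:comparison}, any $(+,\theta)$-stable set avoids $\{\Theta\le\theta'\}$ for all $\theta'<\theta$, so it is contained in $\{\Theta\ge\theta\}$.
  Together with the symmetric statement, this proves (ii).

  The complement of $K_+^\theta\cup K_-^\theta$ is open, and all optimal trajectories from it are neutral.
  Thus $\partial_xv^\theta=\kappa$ there by Lemma~\ref{lem:sign}(iii).
  Moreover, both $d_\pm^\theta$ are positive there by (S1), (A5), and Lemma~\ref{lem:order}(ii).
  Lemma~\ref{lem:upper} and compactness give (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:control}]
  By (A4), both numerical slopes at $z_k$ converge to $\partial_xv^\theta(z)$.
  The discrete objectives then converge uniformly on $E$, so every limit point of $A_k^*$ lies in $\Sigma$.
  This proves (i).
  In case (ii), the two values of $U^\theta$ entering the minimization at $z_k$ tend to zero.
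  By Theorem~\ref{thm:index}(i), they have the strict sign of $\Theta(z)-\theta$ for large $k$.
  Lemma~\ref{lem:step}(ii) gives the limit.

  Now consider a nonresonant face, and let $Z\coloneqq\{\partial_xv^\theta=\kappa\}$.
  By \eqref{eq:HJB}, almost everywhere on $Z$,
  \begin{align}
    (\partial_xv^\theta,\partial_tv^\theta)=\bigl(\kappa(x),-H(x,\kappa(x))\bigr).
  \end{align}
  By (A3), the differential of the right-hand side is symmetric almost everywhere on $Z$.
  Its off-diagonal entries are $0$ and $-\frac{\rmd}{\rmd x}H(x,\kappa(x))$, so $Z$ is a null set.
  There are countably many faces, and $\partial_xv^\theta$ exists almost everywhere.
  This proves the assertion about almost every $z$.
  Finally, each index has at most countably many level sets of positive measure.
\end{proof}

\subsection{Computation of the Index}\label{sec:explicit-proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
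  (i) If $\xi_-\equiv0$, then $\calA_-$ takes only the values $0$ and $\infty$.
  Condition (S1) and Lemma~\ref{lem:order}(ii) give $\{\Theta\le\theta\}\subset K_-^\theta$.
  Conversely, Lemma~\ref{lem:order}(i) and (S1) give $K_-^\theta\subset M_-^{\theta'}\subset\{\Theta<\theta'\}$ for every $\theta'>\theta$.

  (ii) Write $s=s_\alpha\in[\xi_-,\xi_+]$, and note that $L_\pm$ do not depend on $x$.
  We claim that
  \begin{align}\label{eq:balance}
    L_+(s)<\infty,\qquad L_-(w)\ge L_+(s)\quad\text{for all }w>s.
  \end{align}
  If $\xi_-\le0\le\xi_+$, then $L_+(0)$ is finite and $L_-(w)=\infty$ for $w>0$.
  Otherwise, the derivative of \eqref{eq:KL} with respect to $\xi$ is $\alpha(\xi-w)/(|\xi|(1-\alpha|\xi|))$.
  Integration over $[\xi_-,\xi_+]$ gives $L_+(s)=L_-(s)$ by \eqref{eq:speed}.
  Since $L_-$ is nondecreasing on $[\xi_-,\infty)$, \eqref{eq:balance} follows.

  Put $y_0\coloneqq x-\tau/\alpha$, $y_1\coloneqq x+s\tau$, and $\theta\coloneqq\min_{[y_0,y_1]}\psi$.
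  Consider the triangle with apex $(x,t)$ given by
  \begin{align}
    R\coloneqq\{(x',t'):t\le t'\le T,\ y_0+(T-t')/\alpha\le x'\le y_1-s(T-t')\}.
  \end{align}
  We show that its image in $Q$ is $(+,\theta)$-stable, working with lifted paths.
  Motion at velocity $s$ stays in $R$ and ends in $[y_0,y_1]\times\{T\}\subset K_+^\theta$.
  Hence
  \begin{align}\label{eq:triangle}
    d_+^{\theta,R}(x',t')\le(T-t')L_+(s)\qquad\text{on }R.
  \end{align}
  Neither a path nor a controlled trajectory can leave the half-plane $x'\ge y_0+(T-t')/\alpha$.
  Let $(x',t')\in M_-^\theta$ lie in this half-plane.
  An optimal trajectory from it is negative, so it ends to the right of $y_1$ and has velocity at most $\xi_-$.
  Therefore
  \begin{align}\label{eq:beyond}
    x'+\xi_-(T-t')>y_1.
  \end{align}
  As $\xi_-\le s$, this point is not in $R$, and (S1) holds.

  A path $\gamma$ from $R$ to $M_-^\theta$ meets the right side of $R$ at a point $z''=(x'',t'')$ with $t''<T$.
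  Extend the part of $\gamma$ after $z''$ to time $T$ at velocity $\xi_-$, which adds nothing to $\calA_-$.
  By \eqref{eq:beyond}, its mean velocity $w$ exceeds $s$.
  Jensen's inequality, \eqref{eq:balance}, and \eqref{eq:triangle} give
  \begin{align}
    \calA_-(\gamma)\ge(T-t'')L_-(w)\ge(T-t'')L_+(s)\ge d_+^{\theta,R}(z'').
  \end{align}
  This proves (S2).
  Theorem~\ref{thm:index}(ii) now gives $\Theta(x,t)\ge\theta$, which is the lower bound in \eqref{eq:two-sided}.
  The upper bound is symmetric.
\end{proof}

\section{Examples}\label{sec:examples}

The statements in this section are proved analytically and do not rely on computations.
We take $\theta=0$ and write $v=v^0$, $V=V^0$, and $\tau=T-t$.

\subsection{Smooth Periodic Examples}

\begin{example}[Dependence on the mesh ratio]
  Let $E=[1,2]$, $f=a$, $g=0$, and $v_T(x)=-\cos\pi x$, with $0<\alpha<1/2$.
  In the wedge $-2\tau<x<-\tau$, we have $v=-1$, and every control is a pointwise minimizer.
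  For $|x|+\tau/\alpha\le1/2$, Theorem~\ref{thm:explicit}(ii) gives
  \begin{align}
    \Theta(x,t)=-\pi\sin\pi(x+s_\alpha\tau),\qquad
    s_\alpha=\frac1\alpha\,\log\frac{1-\alpha}{1-2\alpha}\bigg/\log\frac{2(1-\alpha)}{1-2\alpha}.
  \end{align}
  In this part of the wedge, the controls converge to $2$ for $x<-s_\alpha\tau$ and to $1$ for $x>-s_\alpha\tau$.
  We have $s_{1/3}=3/2$ and $s_{1/4}=4\log(3/2)/\log3\approx1.476$.
  On meshes whose ratios approach $1/3$ and $1/4$ alternately, the controls therefore fail to converge on an open set.
  Thus convergence of the mesh ratio cannot be dropped from Theorem~\ref{thm:control}.
\end{example}

\begin{example}[Attraction to unreachable states]
  Let $E=[-1,1]$, $f=a$, $g=0$, $T=1$, and $0<\alpha<1/2$.
  Choose a smooth periodic $v_T$ that vanishes at $0$ and $1/5$, is positive elsewhere on $[-1/5,1/5]$, and has $v_T'(1/5)<0$.
  From $z_0=(1/20,17/20)$, the reachable terminal states form the interval $[-1/10,1/5]$.
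  The control $a\equiv-1$ is not optimal, so $z_0\notin K_-^0$.
  By Lemma~\ref{lem:order}(ii) and lower semicontinuity, $d_-^0>c>0$ near $z_0$.
  A sufficiently short path from $z_0$ with velocity $2$ ends in $M_+^0$ and has $\calA_+<c$.
  Condition (S2) then excludes $z_0$ from $\{\Theta\le0\}$, so $\Theta>0$ near $z_0$.

  At nearby points with $x+\tau<1/5$, the only optimal terminal state is $0$, which lies to the left.
  Nevertheless, the discrete controls converge to $+1$ there.
  The scheme heads toward better states that its random walk can reach by a rare fluctuation, although the true system cannot reach them.
\end{example}

\subsection{Sparse-Control Example}

We return to the experiment in \cite[Section~5.2]{Inoue}, where
\begin{align}
  E=[-1,1],\quad f=a,\quad g=\lambda|a|,\quad\lambda=0.1,\quad T=1,\quad\Delta t=\Delta x/2,
\end{align}
and $v_T(x)=x^2$ on $[-1,1]$.
The terminal cost has a corner and $\alpha F=1$, so we argue directly.
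We take $N_x$ even.
For $0<x<1$, the exact slope is less than $\lambda$ if $x<\lambda/2$, equal to $\lambda$ if $\lambda/2\le x\le\lambda/2+\tau$, and greater than $\lambda$ otherwise~\cite{Inoue}.

For $\eta\ge0$, let $A^\eta$ equal $0$ at nodes where the discrete objective at $a=0$ exceeds its minimum by at most $\eta$, and let it be a discrete minimizer elsewhere.
The reference control $A^{\mathrm{ref}}$ of~\cite{Inoue} applies the rule with $\eta=0$ to the grid values of $v$.
That paper measures the discrepancy in the norm $\|A\|_2^2=\sum_{i,j}|A_{i,j}|^2\Delta x\Delta t$ and detects ties with a floating-point tolerance.
It reports decay with a fitted order of $0.210$.

\begin{proposition}\label{prop:sparse}
  In this example, the following hold.
  \begin{enumerate}
    \item At all nodes with $(\lambda+\Delta x)/2<|x_i|<1$, the unique discrete minimizer is $-\operatorname{sign}x_i$.
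          Moreover, $\|A^0-A^{\mathrm{ref}}\|_2\to(1-\lambda^2/4)^{1/2}$ as $\Delta x\to0$.
    \item For small $\Delta x$ and all $\eta\in[e^{-1/\Delta x},\Delta x^2]$,
          \begin{align}
            c\,\bigl(\Delta x\log(1/\eta)\bigr)^{1/4}\le\|A^\eta-A^{\mathrm{ref}}\|_2\le C\bigl(\Delta x\log(1/\eta)\bigr)^{1/4},
          \end{align}
          with constants independent of $\eta$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  The numerical solution is even about $0$ and $1$.
  For $0<x_i\le1$, put $W_{i,j}\coloneqq(D^-V_{i,j}-\lambda)^+$, and put $W_{i,j}\coloneqq0$ for $x_i\le0$.
  As long as the slopes on $[0,1]$ are positive, the discrete minimum at $x_i\in[0,1]$ is $-W_{i,j}$.
  Then
  \begin{align}
    D^-V_{i,j-1}=D^-V_{i,j}-\tfrac12(W_{i,j}-W_{i-1,j}).
  \end{align}
  By induction, slopes that start in $(0,\lambda]$ never change, the others remain above $\lambda$, and $W_{i,j-1}=(W_{i,j}+W_{i-1,j})/2$.
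  Let $n\coloneqq N_t-j$, and let $B_n$ be binomial with parameters $n$ and $1/2$.
  We obtain
  \begin{align}\label{eq:binomial}
    W_{i,j}=2\Delta x\,\mathbb E(m_i-B_n)^+,\qquad m_i\coloneqq\frac{2x_i-\Delta x-\lambda}{2\Delta x}.
  \end{align}
  For $0<x_i<1$, we have $A^\eta=-1$ if $W_{i,j}>\eta$, and $A^\eta=0$ otherwise.
  With $u\coloneqq n/2-m_i$, we have $A^{\mathrm{ref}}=0$ for $u\ge1$ and $A^{\mathrm{ref}}=-1$ for $u\le-1$.
  The nodes with $|u|<1$, $n=0$, or $x_i\in\{0,1\}$ contribute $O(\Delta x)$ to the squared norm.

  By \eqref{eq:binomial}, $W_{i,j}>0$ exactly when $m_i>0$.
  This proves (i), since the region $\lambda/2<|x|<\min\{1,\lambda/2+\tau\}$ has area $1-\lambda^2/4$.

  For (ii), set $\Lambda\coloneqq\log(1/\eta)$.
  If $u\le-1$, Jensen's inequality gives $W_{i,j}\ge2\Delta x>\eta$, so the controls agree.
  If $u\ge1$, Hoeffding's inequality gives $W_{i,j}\le2e^{-2u^2/n}$.
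  Since $n\le2/\Delta x$, at most $C(\Lambda/\Delta x)^{1/2}$ nodes disagree on each time level $n\ge1$.
  This proves the upper bound.

  For the lower bound, take $1/\Delta x\le n\le3/(2\Delta x)$ and $1\le u\le(n\Lambda)^{1/2}/8$.
  As $\Lambda\le n$, these nodes lie in $0<x<1$.
  Keep only the outcome $B_n=\lfloor m_i\rfloor-1$ in \eqref{eq:binomial}, and apply \eqref{eq:types}.
  For small $\Delta x$, this gives
  \begin{align}
    W_{i,j}\ge\frac{2\Delta x}{\sqrt{2n}}\,e^{-4(u+2)^2/n}>\Delta x^{3/2}e^{-\Lambda/4}\ge\eta.
  \end{align}
  Thus at least $c(\Lambda/\Delta x)^{1/2}$ nodes disagree on each of these time levels.
\end{proof}

The decay reported in~\cite{Inoue} therefore cannot continue to zero in exact arithmetic.
Its fitted order is close to the exponent $1/4$ produced by a tolerance.
We have not rerun that computation, and Proposition~\ref{prop:sparse}(ii) models the tolerance but not the rounding errors in $V$.

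\section{Conclusion}\label{sec:conclusion}

For the one-dimensional control-affine problems satisfying Assumptions~\ref{ass:data}--\ref{ass:mesh}, the upwind scheme selects a definite feedback almost everywhere, for all but countably many tilts.
The selection is described by a continuous index whose super- and sublevel sets are maximal stable sets for two large-deviation actions.
It can depend on the mesh ratio and on terminal costs at unreachable states.
Its margin can be exponentially small, so a very small tie tolerance can replace it with a different selection.

Several cases remain open.
We have not treated faces that satisfy (R1) but violate (R2) or (R3), faces that are resonant on only part of the domain, or mesh ratios tending to zero.
Our proof also uses a closed monotone recursion for a scalar switching function.
Higher-dimensional problems do not have such a recursion in general.

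\appendix

\section{Standard Results Used in the Analysis}\label{app:standard}

The following facts hold under Assumptions~\ref{ass:data} and \ref{ass:mesh}.

\medskip\noindent
\textbf{(A1) Compactness of optimal trajectories.}
Optimal controls for \eqref{eq:value} exist.
If $z_n\to z$, then any optimal trajectories from $z_n$ have a subsequence that converges uniformly to an optimal trajectory from $z$, with weakly convergent controls.
Here trajectories and controls are extended by constants to $[0,T]$.
This follows by the direct method, because $f$ is affine and $g$ is convex in $a$.

\medskip\noindent
\textbf{(A2) Minimum principle and semiconcavity} \cite[Section~7.4]{CS}\textbf{.}
The function $v^\theta$ is locally semiconcave in $(x,t)$, and it is semiconcave in $x$ uniformly in $t$.
For an optimal pair $(X,a)$, define the costate by
\begin{align}
  \dot p=-\partial_xf(X,a)\,p-\partial_xg(X,a),\qquad p(T)=v_T'(X(T))+\theta.
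\end{align}
Then $a(s)$ minimizes $f(X(s),\cdot)p(s)+g(X(s),\cdot)$ for almost every $s$.
For every $s$, the number $p(s)$ is a supergradient of $v^\theta(\cdot,s)$ at $X(s)$.

\medskip\noindent
\textbf{(A3) Second derivatives} \cite[Chapter~6]{EG}\textbf{.}
The gradient of a semiconcave function has a symmetric approximate differential almost everywhere.
If two functions are approximately differentiable almost everywhere, their approximate differentials agree almost everywhere on the set where the functions agree.

\medskip\noindent
\textbf{(A4) Numerical slopes.}
We apply \cite[Proposition~2 and Lemmas~1 and~2]{Inoue} to the data $(f,g+\theta f,v_T)$.
For each $\theta$, they give $V^\theta-v^\theta\to0$ uniformly on the nodes.
For large $k$, they also give
\begin{align}
  |D^+V^\theta_{i,j}|\le C,\qquad V^\theta_{i+1,j}-2V^\theta_{i,j}+V^\theta_{i-1,j}\le C\Delta x^2,
\end{align}
with $C$ locally bounded in $\theta$.

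We use the following consequence.
If $\theta_k\to\theta$ and $z_k\to(x,t)$, then every limit point of $D^\pm V^{\theta_k}(z_k)$ is a supergradient of $v^\theta(\cdot,t)$ at $x$.
Indeed, summing the second differences gives
\begin{align}
  V^{\theta_k}_{i+m,j}\le V^{\theta_k}_{i,j}+m\Delta x\,D^+V^{\theta_k}_{i,j}+C(|m|+1)^2\Delta x^2,\qquad m\in\mathbb Z.
\end{align}
By monotonicity of the scheme, $V^\theta_{i,j}-\theta x_i$ is Lipschitz in $\theta$ with constant $TF$.
We can therefore pass to the limit in this inequality.

\medskip\noindent
\textbf{(A5) Lower semicontinuity of the action.}
For $\varepsilon>0$, define $L_\pm^\varepsilon$ by \eqref{eq:L} with $\mu_\pm+\varepsilon$ in place of $\mu_\pm$.
On $|w|\le1/\alpha$, this function is bounded, convex and lower semicontinuous in $w$, and Lipschitz in $x$ uniformly in $w$.
Its integral along paths is thus lower semicontinuous under uniform convergence of the paths and convergence of their time intervals.
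As $\varepsilon\downarrow0$, these integrals increase to $\calA_\pm$, which is therefore also lower semicontinuous.
The set of paths is compact by the Arzel\`a--Ascoli theorem.
Since $K_\pm^\theta$ and $R$ are closed, $d_\pm^{\theta,R}$ is lower semicontinuous and its finite values are attained.

\medskip
Finally, we use a lower bound for a binomial variable $B$ with parameters $n\ge1$ and $p\in(0,1)$ \cite[Lemma~17.5.1]{CT}.
If $nr\in\{0,\dots,n\}$, then
\begin{align}\label{eq:types}
  \bbP(B=nr)\ge\frac{e^{-nD(r\|p)}}{\sqrt{2n}},\qquad
  D(r\|p)\coloneqq r\log\frac rp+(1-r)\log\frac{1-r}{1-p}\le\frac{(r-p)^2}{p(1-p)}.
\end{align}

\section{Auxiliary Proofs}\label{app:walk}

\subsection{Proof of Lemma~\ref{lem:upper}}

\begin{proof}
  We treat the upper signs and write $U=U^{\theta_k}$.
  If the upper limit is $-\infty$, there is nothing to prove.
  Otherwise, pass to a subsequence along which $\Delta t\log U^+(z_k)\to-\Lambda\in(-\infty,0]$.
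  We must find a path in $R_+^\theta$ from $z$ to $K_+^\theta$ with $\calA_+\le\Lambda$.

  \emph{Step 1: A sum over lattice paths.}
  Fix $\varepsilon>0$, and take $\eta$ from Lemma~\ref{lem:step}.
  By Lemma~\ref{lem:limits} and compactness, for large $k$ we have $U\le\eta$ at all nodes whose distance from $K_+^\theta$ is at least $\varepsilon/2$.
  At such nodes with $t=T$, we even have $U<0$, by the terminal condition.
  Monotonicity and \eqref{eq:linear} give
  \begin{align}
    U^+_{i,j-1}\le\sum_l(\mu_+(x_i,l)+\varepsilon)\,U^+_{i+l,j}
  \end{align}
  at nodes farther than $\varepsilon$ from $K_+^\theta$.
  Iterate this inequality until the first node within distance $\varepsilon$ of $K_+^\theta$.
  We obtain $U^+(z_k)\le CZ_k$, where $Z_k$ is the total weight of the lattice paths from $z_k$ that stop at such a node and have $U>0$ at all their nodes.
  The weight of a lattice path is the product of the factors $\mu_++\varepsilon$ along it.

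  \emph{Step 2: Division into blocks.}
  Choose $\sigma\in(0,\varepsilon)$ such that each $\mu_+(\cdot,l)$ varies by at most $\varepsilon$ over distances $2\sigma/\alpha$.
  Divide each lattice path into blocks of $\lceil\sigma/\Delta t\rceil$ steps, allowing a shorter last block.
  Its \emph{skeleton} is the list of nodes at the ends of the blocks.
  For fixed $\sigma$, the number of skeletons is at most polynomial in $1/\Delta t$.
  Hence some skeleton has total weight at least $e^{-(\Lambda+o(1))/\Delta t}$.

  Along a further subsequence, these skeletons converge to the vertices of a polygonal path $\gamma_\varepsilon$.
  It starts at $z$ and ends within distance $\varepsilon$ of $K_+^\theta$.
  Its vertices lie in $R_+^\theta$, because $U>0$ means $\Theta_k>\theta_k$.

  Consider a block of $m$ steps that starts at the position $y$ and has displacement $n\Delta x$.
  For every $\zeta\in\bbR$, the total weight of such blocks is at most
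  \begin{align}
    e^{-\zeta n}\Bigl(\sum_l(\mu_+(y,l)+2\varepsilon)e^{\zeta l}\Bigr)^m.
  \end{align}
  Multiply these bounds over the blocks, apply $\Delta t\log$, and let $k\to\infty$.
  Then optimize $\zeta$ separately in each block.
  If the segments of $\gamma_\varepsilon$ have durations $\sigma_r$, initial positions $y_r$, and velocities $w_r$, the result is
  \begin{align}\label{eq:polygon}
    \Lambda\ge\sum_r\sigma_rL_+^{2\varepsilon}(y_r,w_r)\ge\int L_+^{3\varepsilon}(\gamma_\varepsilon,\dot\gamma_\varepsilon)\,\rmd t.
  \end{align}

  \emph{Step 3: The limit $\varepsilon\downarrow0$.}
  A subsequence of the paths $\gamma_\varepsilon$ converges to a path $\gamma$ in $R_+^\theta$ from $z$ to $K_+^\theta$.
  For fixed $\varepsilon_0>0$, we have $L_+^{3\varepsilon}\ge L_+^{\varepsilon_0}$ once $3\varepsilon\le\varepsilon_0$.
  Thus \eqref{eq:polygon} and (A5) give $\int L_+^{\varepsilon_0}(\gamma,\dot\gamma)\,\rmd t\le\Lambda$.
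  Letting $\varepsilon_0\downarrow0$ proves $\calA_+(\gamma)\le\Lambda$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}

\begin{proof}
  We omit the subscript $\pm$ and may assume that $\calA(\gamma)<\infty$.
  If $\xi\equiv0$, both the path and the walk are stationary, so $\bbP_k=1$ for large $k$.
  Otherwise, by (R2) and reflection, we may assume that $\xi>0$.
  Then $0\le\dot\gamma\le1/\alpha$, and $\alpha\xi$ takes values in a compact subset of $(0,1)$.

  Divide $[t,t']$ into intervals of equal length $\sigma$, and divide the steps of the walk into the same number of nearly equal blocks.
  Suppose that $\gamma$ starts one of these intervals at $y$ and has mean velocity $w$ on it.
  If the corresponding block has $m$ steps, require the walk to make exactly $\lfloor m\alpha w\rfloor$ jumps in it.
  For large $k$, a walk meeting all these requirements stays within $C\sigma$ of $\gamma$ and ends within $C\sigma$ of its end.
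  We take $\sigma$ so small that $C\sigma<r$.

  Within a block, each step probability is at least $e^{-C\sigma}$ times its value at $y$.
  Since $D(\alpha w\|\alpha\xi(y))=L(y,w)$, the bound \eqref{eq:types} gives
  \begin{align}
    \liminf_k\Delta t\log\bbP_k\ge-\sum_{\text{blocks}}\sigma L(y,w)-C\sigma.
  \end{align}
  By \eqref{eq:KL}, $L$ is Lipschitz in its first variable, uniformly for $0\le w\le1/\alpha$.
  Jensen's inequality therefore bounds the sum by $\calA(\gamma)+C\sigma$.
  Letting $\sigma\downarrow0$ completes the proof.
\end{proof}

\end{document}
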